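# DIVERGENCE AND SLOW CONVERGENCE OF CYCLIC PROXIMAL SIGNAL DECOMPOSITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Combettes and Wajs showed that the alternating proximal method for splitting a signal into two components converges weakly whenever a solution exists. We prove that this fails for every number $m\ge3$ of components. In an infinite-dimensional Hilbert space, we construct problems with a unique solution on which every component tends to infinity in norm, while the objective error after $n$ sweeps is of order $n^{-\eta}$ with $\eta<\min\{19/20,6/m\}$. The penalties can be chosen to be support functions, or to have Lipschitz gradients. Conversely, the error is $O(n^{-\sin(\pi/m)})$ on every solvable problem, so the worst-case exponent is determined within a factor of two. A second example has a bounded orbit with no weak limit. For Dykstra's algorithm with $m\ge3$ sets, we obtain corresponding bounds on the iterates under the assumption that multipliers exist.

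**Key words.** block minimization, Dykstra's algorithm, forward-backward algorithm, image decomposition, lower bound, proximity operator

**AMS subject classifications.** 90C25, 65K10, 94A12

**1. Introduction.** Many imaging models explain an observed signal as a sum of components, each of which carries its own convex penalty. Two components suffice to separate geometry from texture [1], and a third can be added to account for noise [2]. The underlying variational problem is the following.

PROBLEM 1.1. Let $\mathcal H$ be a real Hilbert space, let $m\ge2$, let $z\in\mathcal H$, and let $\psi_1,\dots,\psi_m\in\Gamma_0(\mathcal H)$. Minimize over $u=(u_i)_{1\le i\le m}\in\mathcal H^m$ the function

$$F(u)=\sum_{i=1}^m\psi_i(u_i)+\frac12\Big\|\sum_{i=1}^m u_i-z\Big\|^2.\tag{1.1}$$

We write $G$ for the set of minimizers.

Minimizing over one component at a time gives the cyclic method

$$u_{i,n+1}=\operatorname{prox}_{\psi_i}\Big(z-\sum_{j<i}u_{j,n+1}-\sum_{j>i}u_{j,n}\Big),\qquad i=1,\dots,m.\tag{1.2}$$

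For $m=2$, Combettes and Wajs [9, Corollary 4.7 and Remark 4.8] identified (1.2) as a forward-backward iteration and deduced weak convergence from the sole assumption $G\neq\varnothing$. This identification also yields an objective error $O(1/n)$, with a constant controlled by the distance from the starting point to $G$ [4, 8]. We ask what remains of these facts when $m\ge3$.

The positive results known to us for $m\ge3$ need further assumptions. The $O(1/n)$ bounds for cyclic block methods in [5, 12] involve the radius of the initial level set, which may be infinite. Convergence of the components is known in Euclidean spaces under polyhedrality or an error bound [14, 18]. On the negative side, Bolte and Pauwels [6] constructed a smooth convex function on which exact block minimization does not converge. Their example has two blocks, so it cannot be of the form (1.1). Sun and Ye [16] showed that, for quadratic functions, the cyclic order can cost a factor of order $m^2$. We shall see that, for general convex penalties, it changes the exponent of $n$.

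Let $\eta_m^*$ be the supremum of the numbers $\eta$ such that the objective error of (1.2) is $O(n^{-\eta})$ for every Hilbert space, every solvable instance, and every starting point. We prove that

$$(\forall m\ge3)\qquad\sin(\pi/m)\le\eta_m^*<\min\{19/20,\,6/m\}\le2\sin(\pi/m).\tag{1.3}$$

In the examples behind the strict inequality, the solution is unique and the components tend to infinity. The examples are infinite-dimensional. We do not determine $\eta^*_m$ exactly, and we do not decide whether the components converge on each fixed finite-dimensional problem.

The mechanism is that a slowly moving orbit of (1.2) follows a gradient flow whose velocity is rotated by an angle of up to $\pi/2-\pi/m$. For $m\ge3$ it can therefore spiral outward while $F$ decreases. The same rotation underlies the spectral example of [16]. To reconcile an outward spiral with convexity, we let it move into new dimensions, as in [10, 13], along a curve built from the Gaussian curve used in [3]. The penalties are then recovered from the prescribed orbit by convex interpolation, as in [17].

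Section 2 contains the tools for the construction. The general rate is proved in Section 3 and the counterexamples are built in Section 4. Section 5 treats Dykstra's algorithm.

**1.1. Notation.** $\Gamma_0(\mathcal H)$ is the class of proper lower semicontinuous convex functions on $\mathcal H$. For a nonempty closed convex set $C$, the symbols $\iota_C$, $\sigma_C$, $N_C$, and $P_C$ stand for its indicator function, support function, normal cone operator, and projector. A complex Hilbert space with scalar product $(\cdot\mid\cdot)$, linear in the first variable, is viewed as a real one with $\langle\cdot\mid\cdot\rangle=\operatorname{Re}(\cdot\mid\cdot)$. The letter $c$ denotes positive constants that may change from line to line, and $a_n\asymp b_n$ means that $a_n/b_n$ lies between two positive constants. We set

$$\omega=e^{2\pi\mathrm i/m}\quad\text{and}\quad\kappa=\cot(\pi/m).$$

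**2. Preliminary results.**

**2.1. Peaked functions.**

DEFINITION 2.1. A function $\Phi\in C^2(\mathbb R)$ is *peaked* if $\Phi(0)>0$, $\Phi''(0)<0$, and $\Phi(v)<\Phi(0)$ for every $v\ne0$.

REMARK 2.2. Suppose that $\Phi_\delta\to\Phi$ in $C^2_{\rm loc}$ as $\delta\to0$, that $\Phi$ is peaked, that $\Phi_\delta'(0)=0$, and that the functions $\Phi_\delta$ have a common majorant which vanishes at $\pm\infty$. Then $\Phi_\delta$ is peaked for small $\delta$. To see this, use strict concavity near $0$, the majorant near $\pm\infty$, and uniform convergence in between.

Given $A\ge0$ and $N>0$, set

$$\ell=\sqrt{1+A^2},\qquad K=\kappa\,\ell e^{-\ell^2/2},\qquad\nu=K-A-\ell^2/N,\tag{2.1}$$

and

$$\varphi=h+K\chi,\quad\text{where}\quad\begin{cases}h(v)=-(v+A)e^{Av-v^2/2}\\[2pt]\chi(v)=e^{Av-v^2/2}\Big(\cosh\ell v-\dfrac{v+A}{\ell}\sinh\ell v\Big).\end{cases}\tag{2.2}$$

Differentiation gives

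$$h'(v)=(v^2-\ell^2)e^{Av-v^2/2},\qquad\chi'(v)=ve^{Av-v^2/2}\Big(\frac v\ell\sinh\ell v-2\cosh\ell v\Big).\tag{2.3}$$

In particular, $\varphi(0)=K-A$ and $\varphi'(0)=-\ell^2$.

LEMMA 2.3. *Suppose that $\nu\ge0$ and that $K\le e$ or $A=3/4$. Then $v\mapsto e^{Nv}(\varphi(v)-\nu)$ is peaked.*

*Proof.* The function equals $\ell^2/N-e^{Nv}\Theta(v)$, where $\Theta(v)=\nu+(\ell^2/N)e^{-Nv}-\varphi(v)$. By (2.3),

$$\Theta'(v)=-\ell^2e^{-Nv}+e^{Av-v^2/2}\Big[\ell^2-v^2+Kv\Big(2\cosh\ell v-\frac v\ell\sinh\ell v\Big)\Big].$$

Hence $\Theta(0)=\Theta'(0)=0$ and $\Theta''(0)=\ell^2(N+A)+2K>0$. It remains to show that $\Theta(v)>0$ for $v\ne0$.

First, let $v<0$. By (2.3), $\chi$ decreases and then increases on $]-\infty,0]$. Since $\chi(-\infty)=0$ and $\chi(0)=1$, we have $\chi(v)\le\chi(0)$. Moreover, $h'\ge-\ell^2$ on $]-\infty,0]$. Therefore

$$\varphi(v)\le\varphi(0)+\ell^2|v|<\varphi(0)+\ell^2(e^{N|v|}-1)/N,$$

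which says that $\Theta(v)>0$.

Next, let $0<v\le1$. Since $K\ge\ell^2/N$ and $\ell\ge1$, the bracket in $\Theta'(v)$ is at least $\ell^2(1-v^2+v/N)$. Furthermore,

$$\begin{aligned}e^{Nv}\Big(1-v^2+\frac vN\Big)&\ge(1+Nv)(1-v^2)+\frac vN\Big(1+Nv+\frac{N^2v^2}2\Big)\\&\ge1+\Big(\frac N2+\frac1N\Big)v>1+v^2\ge e^{v^2/2}.\end{aligned}$$

Thus $\Theta'>0$ on $]0,1]$, and so $\Theta>0$ there.

Finally, let $v\ge1$. It is enough to check that $\varphi(v)\le0$. As $v+A\ge\ell$, the parenthesis defining $\chi(v)$ is at most $e^{-\ell v}\le1/e$, which settles the case $K\le e$. If $A=3/4$, then $\ell=5/4$, and the parenthesis is negative because $(7/5)\tanh(5/4)>1$. □

**2.2. Sampling.**

LEMMA 2.4. *Let $\eta>0$, let $\tau>0$, let $\Phi$ be peaked, and let $\Lambda(s,t)$ be a $C^2$ function defined for all large $s$ and $t$. Suppose that the following hold.*

(i) *As $t\to+\infty$, the functions $x\mapsto t^\eta\Lambda(xt,t)$ converge to $x\mapsto\Phi(-\tau\ln x)$ in $C^2_{\rm loc}(]0,+\infty[)$.*

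(ii) *$\partial_1\Lambda(t,t)=O(t^{-\eta-3})$.*

(iii) *$\Lambda(s,t)\le ct^{-\eta}\min\{s/t,t/s\}$ for all large $s$ and $t$.*

*Then $j^\eta\Lambda(j,j)\to\Phi(0)>0$, and there exists $j_0$ such that $\Lambda(k,j)\le\Lambda(j,j)$ for all integers $j,k\ge j_0$.*

*Proof.* The first claim follows from (i). By (i), there are also $\delta>0$ and $c_1>0$ such that $\partial_1^2\Lambda(s,j)\le-2c_1j^{-\eta-2}$ when $j$ is large and $|s/j-1|\le\delta$. For $|k/j-1|\le\delta$, Taylor's formula and (ii) then give

$$\Lambda(k,j)-\Lambda(j,j)\le cj^{-\eta-3}|k-j|-c_1j^{-\eta-2}|k-j|^2.$$

This is nonpositive for large $j$, since $k-j$ is an integer. By (iii), we have $j^\eta\Lambda(k,j)\le\Phi(0)/2$ when $k/j$ lies outside a suitable compact subset of $]0,+\infty[$. The remaining ratios are covered by (i), because the maximum of $\Phi$ is strict. □

**2.3. A spiral.** For a function $f$ with values in a complex Hilbert space, put

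$$(Df)(t)=-\sum_{l=0}^{m-1}\omega^{-l}f(t-l).$$

We have $\sum_l\omega^{-l}=0$ and $\sum_l l\omega^{-l}=m/(\omega^{-1}-1)=-B$, where $B=m(1-\mathrm i\kappa)/2$. Thus the Taylor expansion of $Df$ starts with $-Bf'+B_2f''$, for some $B_2\in\mathbb C$.

Let $\xi(v)\in L^2(\mathbb R;\mathbb C)$ be the function $x\mapsto(2/\pi)^{1/4}e^{-(x-v)^2}$. Then $(\xi(v)\mid\xi(v'))=\gamma(v-v')$, where $\gamma(v)=e^{-v^2/2}$. Set

$$\tau=\frac1{N+2A},\qquad\eta=N\tau,\qquad\alpha=A\tau=\frac{1-\eta}2,\tag{2.4}$$

and define

$$V(t)=t^\alpha\big(\xi(\tau\ln t)+\mathrm i\,\xi(\ell+\tau\ln t)\big),\qquad t>0.\tag{2.5}$$

LEMMA 2.5. *The curve $V$ satisfies $\|V(t)\|=\sqrt2\,t^\alpha$ and has the following properties.*

(i) *$\langle-BV'(s)\mid V(t)\rangle=m\tau t^{-\eta}e^{Nv}\varphi(v)$, where $v=\tau\ln(t/s)$.*

(ii) *For all $p,q\in\mathbb N$, $(V^{(q)}(t)\mid V^{(p)}(t))$ is a constant multiple of $t^{2\alpha-p-q}$, and*
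$$(DV)^{(p)}(t)=-BV^{(p+1)}(t)+B_2V^{(p+2)}(t)+O(t^{\alpha-p-3}).$$

(iii) *For $s,t\ge2m$, $\ |(DV(s)\mid V(t))|+|(DV(s)\mid DV(t))|\le ct^{-\eta}\min\{s/t,t/s\}$.*

(iv) *If $f$ has compact support, or if $f=V(s)$ for a fixed $s$, then $(f\mid V(t))$ decays faster than every power of $t$.*

*Proof.* With $v=\tau\ln(t/s)$, we have

$$(V(t)\mid V(s))=(st)^\alpha\big[2\gamma(v)+\mathrm i\big(\gamma(v+\ell)-\gamma(v-\ell)\big)\big].\tag{2.6}$$

This gives the norm of $V(t)$. It also gives $\langle BV(s)\mid V(t)\rangle=m(st)^\alpha\zeta(v)$, where $\zeta(v)=\gamma(v)(1+(K/\ell)\sinh\ell v)$.

(i): Differentiate the last identity with respect to $s$. Then use $s^{\alpha-1}t^\alpha=t^{-\eta}e^{(N+A)v}$ and $e^{Av}(\zeta'-A\zeta)=\varphi$.

(ii)&(iii): By (2.6), $(V^{(q)}(t)\mid V^{(p)}(s))$ is the product of $t^{2\alpha-p-q}$ and a function of $v$ that decays faster than every exponential. Taking $s=t$ and using Taylor's formula yields (ii). For (iii), write $DV(s)=\sum_l\omega^{-l}\int_{s-l}^sV'$, and likewise for $DV(t)$.

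(iv): This follows from the Gaussian decay in (2.5) and (2.6). □

**3. A rate of convergence for Problem 1.1.** The following estimate requires no bound on the level sets of $F$.

THEOREM 3.1. *Suppose that $u^*\in G$, set $\mu=\sin(\pi/m)$, and let $u_n=(u_{i,n})_{1\le i\le m}$ be generated by (1.2). There is a constant $c$, depending only on $m$, such that for every $n\ge1$*

$$\frac12\Big\|\sum_{i=1}^m(u_{i,n}-u_i^*)\Big\|^2\le F(u_n)-F(u^*)\le c\,\|u_0-u^*\|^2\,n^{-\mu}\tag{3.1}$$

*and $\|u_n-u^*\|^2\le c\,\|u_0-u^*\|^2\,n^{1-\mu}$.*

*Proof.* Set $y_n=u_n-u^*$, $\Delta_n=y_{n+1}-y_n$, and $E_n=F(u_n)-F(u^*)$. For $y\in\mathcal H^m$, define $Sy=\sum_iy_i$ and $(Uy)_i=\sum_{j>i}y_j$, and note that $\|U\|\le m$. The optimality conditions in (1.2) state that $U\Delta_n\in\partial F(u_{n+1})$. Since $F-\|S\cdot\|^2/2$ is convex and $0\in\partial F(u^*)$, we obtain

$$E_n\ge\tfrac12\|Sy_n\|^2\quad\text{and}\quad E_{n+1}+\tfrac12\|Sy_{n+1}\|^2\le\langle U\Delta_n\mid y_{n+1}\rangle.\tag{3.2}$$

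Each partial minimization involves a $1$-strongly convex function, whence

$$(\forall n\ge1)\quad E_n-E_{n+1}\ge\tfrac12\|\Delta_n\|^2.\tag{3.3}$$

Let $P$ be the projector onto $\ker S$ and let $T$ be the restriction of $PU$ to $\ker S$. The vectors $(\omega^{ki})_{1\le i\le m}$, $1\le k<m$, form an orthogonal basis of the zero-sum subspace of $\mathbb C^m$. Summing a geometric series shows that they are eigenvectors of the matrix of $T$, with eigenvalues

$$\frac{\omega^k}{1-\omega^k}=\frac{-1+\mathrm i\cot(\pi k/m)}2.$$

Consequently,

$$\|\mu T+\tfrac12\mathrm{Id}\|^2=\tfrac14\big((1-\mu)^2+\mu^2\kappa^2\big)=\tfrac12(1-\mu).\tag{3.4}$$

Now set $p_n=Py_n$, $q_n=y_n-p_n$, and $b_n=\langle Uq_n\mid p_n\rangle$, so that $\|Sy_n\|^2=m\|q_n\|^2$. Then

$$\langle U\Delta_n\mid y_{n+1}\rangle=\langle TP\Delta_n\mid p_{n+1}\rangle+b_{n+1}-b_n+\langle U\Delta_n\mid q_{n+1}\rangle-\langle Uq_n\mid P\Delta_n\rangle.$$

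The last two terms add up to at most

$$2m\|\Delta_n\|\|q_{n+1}\|+m\|\Delta_n\|^2\le\tfrac12\|Sy_{n+1}\|^2+3m\|\Delta_n\|^2.$$

Hence (3.2) yields

$$E_{n+1}\le\langle TP\Delta_n\mid p_{n+1}\rangle+b_{n+1}-b_n+3m\|\Delta_n\|^2.\tag{3.5}$$

For $n\ge1$, define

$$t_n=n+32m,\qquad W_n=t_nE_n+\tfrac14\|p_n\|^2,\qquad L_n=W_n-\mu b_n.$$

By (3.2), $|b_n|\le\sqrt{2mE_n}\,\|p_n\|\le\sqrt{2m/t_n}\,W_n\le W_n/4$. We combine (3.3) with $\mu$ times (3.5), and then use (3.4), to get

$$\begin{aligned}L_{n+1}-L_n&\le(1-\mu)E_{n+1}+\big\langle(\mu T+\tfrac12\mathrm{Id})P\Delta_n\mid p_{n+1}\big\rangle-\frac{t_n-6m}2\|\Delta_n\|^2\\&\le(1-\mu)\Big(E_{n+1}+\frac{\|p_{n+1}\|^2}{4(t_n-6m)}\Big)\le\frac{1-\mu}{t_n-6m}\,W_{n+1}.\end{aligned}$$

Thus $(1-\varepsilon_n)L_{n+1}\le L_n$, where

$$\varepsilon_n=\frac{1-\mu}{(t_n-6m)\big(1-\sqrt{2m/t_{n+1}}\big)}=\frac{1-\mu}n+O(n^{-3/2})\quad\text{and}\quad\varepsilon_n\le\frac12.$$

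It follows that $W_n\le cW_1n^{1-\mu}$.

Finally, $u^*$ is a fixed point of (1.2) and proximity operators are nonexpansive, so $\|y_1\|\le c\|y_0\|$. In view of (3.2), $W_1\le c\|y_0\|^2$. Since $E_n\le W_n/n$ and $\|y_n\|^2\le4W_n+2E_n/m$, the proof is complete. □

For $m=2$ we have $\mu=1$, and the theorem returns bounded orbits and the rate $O(1/n)$.

**4. Counterexamples.**

**4.1. Prescribing an orbit.** Our penalties are rotated copies of a single function.

LEMMA 4.1. *Let $R$ be a linear isometry of $\mathcal H$ such that $R^m=\mathrm{Id}$ and $Rz=z$. Let $\varepsilon\ge0$ and let $j_0$ be a multiple of $m$. Given a curve $w$ in $\mathcal H$, set*

$$g(t)=z-\sum_{l=0}^{m-1}R^{-l}w(t-l),\qquad d(t)=w(t)-\varepsilon g(t),\qquad\Lambda(s,t)=\langle g(s)\mid d(t)\rangle.\tag{4.1}$$

*Suppose that $C$ is a closed convex set such that, for every integer $j\ge j_0$, $g(j)\in C$ and $\sup\langle C\mid d(j)\rangle\le\Lambda(j,j)$. Set $\psi=(\iota_C+\varepsilon\|\cdot\|^2/2)^*$ and $\psi_i=\psi\circ R^{-i}$. Then $u_{i,n}=R^iw(j_0+mn+i)$ satisfies (1.2).*

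*Proof.* We have $d(j)\in N_C(g(j))$, i.e., $w(j)\in\partial\psi^*(g(j))$, i.e., $g(j)\in\partial\psi(w(j))$. Take $j=j_0+m(n+1)+i$ and apply $R^j=R^i$. This gives

$$z-\sum_{k\le i}u_{k,n+1}-\sum_{k>i}u_{k,n}\in\partial\psi_i(u_{i,n+1}),$$

which is (1.2). □

For $\varepsilon=0$, the functions $\psi_i$ are support functions. For $\varepsilon>0$, they are Moreau envelopes of support functions and have $1/\varepsilon$-Lipschitz gradients.

**4.2. Unbounded orbits and slow convergence.**

THEOREM 4.2. *Let $m\ge3$. There exists $\eta\in\,]0,\min\{19/20,6/m\}[$ with the following property. For every $\varepsilon\ge0$, there is an instance of Problem 1.1 in a separable Hilbert space, with $z=0$, such that the following hold.*

(i) *Each $\psi_i$ is the support function of a bounded set if $\varepsilon=0$, and has a $1/\varepsilon$-Lipschitz gradient if $\varepsilon>0$.*

(ii) *$G=\{0\}$ and $F(0)=0$.*

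(iii) *Some orbit of (1.2) satisfies, for every $i\in\{1,\dots,m\}$,*
$$\|u_{i,n}\|\asymp n^{(1-\eta)/2},\qquad F(u_n)\asymp n^{-\eta},\qquad\Big\|\sum_{k=1}^mu_{k,n}\Big\|\asymp n^{-\eta/2}.$$

*Proof.* We begin with the choice of parameters.

- If $m\le6$, take $A=1/6$ and $N_1=19/3$. Then $0.60<\ell e^{-\ell^2/2}<0.61$ and $1/\sqrt3\le\kappa\le\sqrt3$. Hence $A+\ell^2/N_1<0.33<K<e$.
- If $m\ge7$, take $A=3/4$ and $N_1=9/(m-6)$. Then $\ell e^{-\ell^2/2}>0.57$ and $\kappa\ge m/\pi-\pi/(2m)$. Hence $A+\ell^2/N_1=(25m-42)/144<0.18m-0.13<K$.

In both cases $N_0=\ell^2/(K-A)$ lies in $]0,N_1[$, and $N_1/(N_1+2A)=\min\{19/20,6/m\}$.

For $N=N_0$ we have $\nu=0$, so $e^{N_0v}\varphi(v)$ is peaked by Lemma 2.3. For $N>N_0$ we have $\nu>0$, and the function

$$\Phi(v)=e^{Nv}\varphi(v)-2\nu e^{Nv/2}$$

satisfies $\Phi'(0)=N(K-A-\nu)-\ell^2=0$ and $\Phi(v)\le e^{Nv}\varphi(v)$. Letting $N\downarrow N_0$ in Remark 2.2, we can fix $N\in\,]N_0,N_1[$ such that $\Phi$ is peaked. Define $\tau$, $\eta$, $\alpha$, and $V$ by (2.4)–(2.5). Then $\eta$ lies in the stated range.

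Next, we define the curve. Let $\mathcal H=L^2(\mathbb R;\mathbb C)\times\mathbb R$ and $R(f,r)=(\omega f,r)$, and set

$$w(t)=(V(t),r(t)),\quad\text{where}\quad r(t)=\beta t^{-\eta/2}\Big(1+\frac\theta t\Big)\quad\text{and}\quad\beta=\sqrt{\frac{2\tau\nu}{1+\varepsilon m}}.$$

The real number $\theta$ will be chosen below. With $\bar r(t)=\sum_{l=0}^{m-1}r(t-l)$, (4.1) becomes $g=(DV,-\bar r)$ and

$$\Lambda(s,t)=\langle DV(s)\mid V(t)-\varepsilon DV(t)\rangle-\bar r(s)\big(r(t)+\varepsilon\bar r(t)\big).\tag{4.2}$$

Let us check the hypotheses of Lemma 2.4 for the peaked function $m\tau\Phi$. Put $v=\tau\ln(t/s)$. By Lemma 2.5(i)&(ii), the first term in (4.2) has principal part $m\tau t^{-\eta}e^{Nv}\varphi(v)$. The second has principal part

$$-m(1+\varepsilon m)\beta^2(st)^{-\eta/2}=-2m\tau\nu\,t^{-\eta}e^{Nv/2}.$$

For $s/t$ in a compact subset of $]0,+\infty[$, the derivatives of order $p\le2$ of the remainders with respect to $s$ are $O(t^{-\eta-1-p})$. This gives hypothesis (i). Hypothesis (iii) follows from Lemma 2.5(iii), because the second term in (4.2) is negative for large $s$ and $t$. Finally, Lemma 2.5(ii) provides an expansion

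$$\partial_1\Lambda(t,t)=\lambda_0t^{-\eta-1}+\lambda_1t^{-\eta-2}+O(t^{-\eta-3}).\tag{4.3}$$

Here $\lambda_0=0$ since $\Phi'(0)=0$. The coefficient $\lambda_1$ is an affine function of $\theta$ with slope $m(1+\varepsilon m)\beta^2(1+\eta)\ne0$. We choose $\theta$ so that $\lambda_1=0$, and hypothesis (ii) holds.

Now take $j_0$ as in Lemma 2.4. Enlarge it to a multiple of $m$ such that $\Lambda(j,j)>0$, $\|g(j)\|\le1$, and $r(j-m)>0$ for all $j\ge j_0$. Then Lemma 4.1 applies to

$$C=\{x\in\mathcal H\mid\|x\|\le1\ \text{and}\ (\forall j\ge j_0)\ \langle x\mid d(j)\rangle\le\Lambda(j,j)\}.$$

It provides an orbit, and penalties that satisfy (i).

(ii): Since $0\in C$, we have $\psi\ge0=\psi(0)$, so $0\in G$ and $F(0)=0$. Suppose that $\psi(f,\rho)=0$. Then $\langle x\mid(f,\rho)\rangle\le\varepsilon\|x\|^2/2$ on $C$, and scaling $x$ toward $0$ shows that $\langle x\mid(f,\rho)\rangle\le0$ on $C$. By Lemma 2.5(iv) and $\Lambda(j,j)\asymp j^{-\eta}$, the set $C$ contains a positive multiple of $(f_0,0)$ for every compactly supported $f_0$. It also contains $(0,-1)$. Hence $f=0$ and $\rho\ge0$. Every $u\in G$ therefore has the form $u_i=(0,\rho_i)$ with $\rho_i\ge0$ and $\sum_i\rho_i=0$, so that $u=0$.

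(iii): We have $\|w(j)\|\asymp j^{(1-\eta)/2}$. Since $\|DV(j)\|=O(j^{-(1+\eta)/2})$, we also have $\|g(j)\|\asymp j^{-\eta/2}$. Moreover,

$$0\le\psi(w(j))=\Lambda(j,j)+\frac\varepsilon2\|g(j)\|^2=O(j^{-\eta}).$$

The claims follow, because $\sum_ku_{k,n}=-g(j_0+mn+m)$. □

Theorems 3.1 and 4.2 establish (1.3).

REMARK 4.3.

(i) Restricting the penalties to the span of the components of $u_0,\dots,u_n$ changes neither the first $n$ sweeps nor the solution. Hence, even in Euclidean spaces, (3.1) fails for every exponent larger than $\eta$ if its constant is to be independent of the dimension.

(ii) The cyclic order is responsible for the failure. The parallel method
$$u_{i,n+1}=\operatorname{prox}_{\psi_i/m}\Big(u_{i,n}+\frac1m\Big(z-\sum_ju_{j,n}\Big)\Big)$$
is a forward-backward iteration in $\mathcal H^m$. If $G\ne\varnothing$, it converges weakly [9, Theorem 3.4], with objective error $O(1/n)$ for every $m$ [4].

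**4.3. A bounded orbit with no weak limit.** Boundedness of the level sets restores the rate $O(1/n)$, by (3.2) and (3.3). It does not restore weak convergence.

THEOREM 4.4. *Let $m\ge3$. There is an instance of Problem 1.1 in a separable Hilbert space such that $G\ne\varnothing$, every $\psi_i$ has a bounded domain, and some orbit of (1.2) does not converge weakly.*

*Proof.* Extra components can be given the penalty $\iota_{\{0\}}$, so we assume that $m=3$. Take $A=0$ and $N=4$. Then $\eta=1$, $\alpha=0$, $\tau=1/4$, $K=e^{-1/2}/\sqrt3$, and $\nu=K-1/4>0$. Let $\mathcal H=L^2(\mathbb R;\mathbb C)\times\mathbb C\times\mathbb R$, let $R$ multiply the first two coordinates by $\omega$, and set

$$z=(0,0,3),\qquad\varepsilon=0,\qquad w(t)=\Big(V(t),\ \delta t^{\mathrm i},\ 1+\frac\beta t+\frac\theta{t^2}\Big).$$

As in the previous proof, hypothesis (i) of Lemma 2.4 holds with the limit function $3\tau\Phi_\delta$, where

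$$\Phi_\delta(v)=e^{Nv}\Big(\varphi(v)-\frac\beta\tau+\delta^2\varpi(v)\Big)\quad\text{and}\quad\varpi(v)=\frac{\operatorname{Re}(-\mathrm iBe^{-\mathrm iNv})}{3\tau}.$$

We take $\beta=\tau\big(\nu+\delta^2(\varpi(0)+\varpi'(0)/N)\big)$, so that $\Phi_\delta'(0)=0$. For small $\delta>0$ we have $\Phi_\delta(v)\le e^{Nv}\varphi(v)$, and $\Phi_\delta$ is peaked by Lemma 2.3 and Remark 2.2.

For large $s$ and $t$, the second coordinate contributes at most $c\delta^2/s$ to $\Lambda(s,t)$, with $c$ independent of $\delta$. The third contributes at most $-2\beta/s$. Their sum is negative if $\delta$ is small, and hypothesis (iii) then follows from Lemma 2.5(iii). Expansion (4.3) holds again with $\lambda_0=0$, and $\lambda_1$ is affine in $\theta$ with slope $6$. A suitable $\theta$ therefore gives hypothesis (ii).

Hence, for large $j_0$, Lemma 4.1 applies with $C=\overline{\operatorname{conv}}\{g(j)\}_{j\ge j_0}$. Since $g(j)\to0$, we have $0\in C$ and $\psi\ge0$. The last coordinate of $g(j)$ is negative, so $\psi(0,0,1)=0$. Thus $u_1^*=u_2^*=u_3^*=(0,0,1)$ is a solution.

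The orbit is bounded. The second coordinate of $u_{i,n}$ is $\omega^i\delta(j_0+3n+i)^{\mathrm i}$, which has no limit. Finally, add to each $\psi_i$ the indicator function of a closed ball containing all the points $u_{i,n}$ and $u_i^*$. The orbit is unchanged and $u^*$ remains a solution. □

**5. Best approximation problems.**

**5.1. Problem statement.** Let $C_1,\dots,C_m$ be closed convex subsets of $\mathcal H$ with nonempty intersection, and let $x^*$ be the projection of $z$ onto this intersection. Dykstra's algorithm sets $x_0=z$ and $q_j=0$ for $j\le0$, and iterates

$$x_j=P_{C_i}(x_{j-1}+q_{j-m}),\qquad q_j=x_{j-1}+q_{j-m}-x_j,\qquad i\equiv j\ (\mathrm{mod}\ m).\tag{5.1}$$

The sequence $(x_j)$ converges strongly to $x^*$ [7]. We have $x_j=z-\sum_{l=0}^{m-1}q_{j-l}$, and the corrections $q_j$ follow (1.2) with $\psi_i=\sigma_{C_i}$ and $u_0=0$ [11]. We consider the case when multipliers exist, i.e.,

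$$z-x^*\in\sum_{i=1}^mN_{C_i}(x^*).\tag{5.2}$$

For vector subspaces, (5.2) gives $\|x_j-x^*\|=O(j^{-1/2})$ for every $m$ [15]. For general convex sets the exponent depends on $m$.

**5.2. Convergence rates.**

THEOREM 5.1.

(i) *If (5.2) holds, then $\|x_{mn}-x^*\|=O(n^{-\sin(\pi/m)/2})$.*

(ii) *Let $m\ge3$ and let $\eta$ be as in Theorem 4.2. There are a point $z$ and $m$ closed convex sets in a separable Hilbert space such that (5.2) holds, $\|q_j\|\to+\infty$, and $\|x_j-x^*\|\ge cj^{-\eta/2}$ for all large $j$.*

*Proof.* (i): Vectors $u_i^*\in N_{C_i}(x^*)$ with sum $z-x^*$ form a solution to Problem 1.1. Apply Theorem 3.1.

(ii): We have to adapt Theorem 4.2 to zero initial corrections. Take any $z$ and any sequence $(q_j)$ that vanishes for $j\le0$, and set $x_j=z-\sum_{l=0}^{m-1}q_{j-l}$. These sequences satisfy (5.1) for the sets $C_i=\overline{\operatorname{conv}}\{x_j\mid j\ge1,\ j\equiv i\}$ provided that

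$$\langle x_k-x_j\mid q_j\rangle\le0\quad\text{for all }j,k\ge1\text{ with }j\equiv k\ (\mathrm{mod}\ m).\tag{5.3}$$

The left-hand side of (5.3) is additive under Hilbert direct sums.

Take the curve of Theorem 4.2 with $\varepsilon=0$ and $z=0$, and put $q_j=R^jw(j_0+j)$ for $j\ge1$. Then $x_j=R^jg(j_0+j)$ for $j\ge m$, so (5.3) holds when $j,k\ge m$. Call a pair of distinct congruent indices *initial* if one of them is at most $m$. On initial pairs the left-hand side of (5.3) is bounded above. This follows from Lemma 2.5(iv) and the boundedness of $g(j)$, $r(j)$, and $\Lambda(j,j)$.

We compensate for the initial pairs with $m$ planar problems. In the $i$th one, the point to be projected is $(2,0)$ and the $i$th set is the disc $Q$ of center $(0,-1)$ and radius $\sqrt2$. One other set is the horizontal axis, and the remaining sets are $\mathbb R^2$. The successive projections onto $Q$ in (5.1) are $y_n=P_Q(2,h_n)$, where $h_1=0$ and

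$$h_{n+1}=h_n+1-\frac{\sqrt2\,(h_n+1)}{\sqrt{4+(h_n+1)^2}}.$$

The map $h_n\mapsto h_{n+1}$ is increasing, fixes $1$, and exceeds the identity on $[0,1[$. Hence $h_n\uparrow1$. Consequently, the planar iterates converge to $(1,0)$, the corrections of each set converge, and $\inf_{n\ge2}\|y_n-y_1\|>0$. Moreover, the corrections of $Q$ have norm at least $2-\sqrt2$.

If $y$ and $y'$ lie on the boundary of $Q$ and $q\in N_Q(y)$, then

$$\langle y'-y\mid q\rangle=-\frac{\|q\|\,\|y'-y\|^2}{2\sqrt2}.$$

Thus the $i$th planar problem satisfies (5.3), and the left-hand side is at most $-c<0$ on initial pairs congruent to $i$.

Now form the direct sum of the first sequence and the $m$ planar ones, the latter multiplied by a large constant. Then (5.3) holds for all pairs. The resulting iterates converge to a point $\bar x$, whose first coordinate is $0$ and which lies in every $C_i$.

Let $u_i^*$ have first coordinate $0$, and let its planar coordinates be the limits of the corrections of the $i$th set. Passing to the limit in the planar inequalities (5.3) gives $u_i^*\in N_{C_i}(\bar x)$, and we have $\sum_iu_i^*=z-\bar x$. Hence $\bar x=x^*$ and (5.2) holds. Finally, $\|q_j\|\ge\|w(j_0+j)\|\to+\infty$ and, for $j\ge m$, $\|x_j-x^*\|\ge\|g(j_0+j)\|\ge cj^{-\eta/2}$. □
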